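\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}[Theorem]
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{A One-Identity Proof of the Riccati Criterion for an Observer of Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niazi and Johansson showed that their observer for epidemic models converges if an algebraic Riccati inequality holds and the nonlinear term of the error dynamics obeys a Lipschitz or generalized Lipschitz bound. In this paper, both cases are obtained from one identity, under the same hypotheses and with an exponential rate. The proof uses no auxiliary lemma, Schur complement, or stability theorem. The identity is the classical completion of a square, so the gain is in economy and not in method. We also explain what remains true when the Lipschitz property is known only on the state space, and show that two of the three observer gains do not affect the solvability of the Riccati inequality. A scalar epidemic model illustrates the role of the hypotheses.
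\end{abstract}

\section{Introduction}

Decisions taken during an epidemic depend on quantities that are not reported, such as the number of people who are still susceptible. An observer reconstructs these quantities from a model and the available data. Its estimate can be trusted only if the estimation error is known to converge.

Convergence criteria for observers of Lipschitz systems go back to Thau \cite{thau} and were refined, among others, by Rajamani \cite{rajamani}. Arcak and Kokotovi\'c \cite{arcak} placed a second gain inside the nonlinearity. For epidemic models, Niazi and Johansson \cite{nj22} added a third gain, which feeds the output directly into the estimate. Their main result \cite[Theorem~1]{nj22} states that an algebraic Riccati inequality (ARI) makes the error dynamics asymptotically stable, subject to a Lipschitz bound on its nonlinear term. With an additional lemma, they extend it in \cite[Theorem~3]{nj22} to the generalized Lipschitz condition of \cite{ekramian}.

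In this paper, we prove both theorems at once. We write the derivative of the squared error norm, exactly, as a sum of three terms. Two are nonpositive because they are the two hypotheses, and the third is minus a square. This argument is shorter, and has fewer ingredients, than the proofs for this observer that we know of. The improvement is modest, however, because the original proof is already short. Moreover, completing a square against a Riccati inequality is the standard argument for the bounded real lemma \cite{willems,boyd}. If that textbook argument is counted as a known proof of the theorem, then ours matches it and does not improve on it.

We write $\|a\|_P^2=a^\T Pa$ and $\sym(X)=X+X^\T$. Matrix inequalities are between symmetric matrices and refer to definiteness. Sections~\ref{sec_motivation} and~\ref{sec_problem} give the setting and the claim, and Section~\ref{sec_existing} reviews earlier proofs. Section~\ref{sec_proof} contains the proof, followed by three complements on which it does not depend. Section~\ref{sec_example} gives an example, and Section~\ref{sec_conclusion} concludes.

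\section{Motivation and Setting} \label{sec_motivation}

\subsection{Models of epidemic processes}

Separating the linear transitions of an epidemic model from its infection terms gives
\begin{equation} \label{eq:sys}
\dot x=Ax+Gf(Hx),\qquad y=Cx,
\end{equation}
where $A,G,H,C$ are constant matrices and $y(t)\in\R^{n_y}$. The state $x(t)$ stays in a set $\X\subset\R^{n_x}$ for all $t\ge0$. The map $f:\R^k\to\R^{n_f}$ is continuous; in epidemic models it is a polynomial.

\subsection{Observer and error dynamics}

Given gains $J,L\in\R^{n_x\times n_y}$ and $K\in\R^{k\times n_y}$, put
\[
N=I-LC,\quad M=NA-JC,\quad D=H-KC.
\]
The observer of \cite{nj22} is
\begin{equation} \label{eq:obs}
\begin{aligned}
\dot z&=Mz+(ML+J)y+NGf(v),\\
\hat x&=z+Ly,\qquad v=H\hat x+K(y-C\hat x).
\end{aligned}
\end{equation}
Its error $e=x-\hat x=Nx-z$ satisfies $Hx-v=De$. Subtracting $\dot z=M\hat x+Jy+NGf(v)$ from $N\dot x=Mx+Jy+NGf(Hx)$ gives
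\begin{equation} \label{eq:err}
\dot e=Me+NG\tilde f,\qquad \tilde f:=f(Hx)-f(v).
\end{equation}

\section{Problem Statement} \label{sec_problem}

Fix matrices $V,W>0$. The first hypothesis is the Lipschitz bound
\begin{equation} \label{eq:lip}
\|\tilde f\|_V\le\|De\|_W.
\end{equation}
The second is that some $P>0$ satisfies the ARI
\begin{equation} \label{eq:ari}
\begin{split}
\Ric:=\sym(PM)&+PNGV^{-1}G^\T N^\T P\\
&+D^\T WD<0.
\end{split}
\end{equation}
The task is to deduce that \eqref{eq:err} is asymptotically stable.

For $V=I$ and $W=\ell^2I$, conditions \eqref{eq:lip} and \eqref{eq:ari} are exactly the hypotheses (13) and (17) of \cite[Theorem~1]{nj22}. For general weights we obtain \cite[Theorem~3]{nj22}, with the generalized Lipschitz condition applied to the pair $(Hx,v)$, as it is in the proof given there. Section~\ref{subsec_domain} treats the case where the Lipschitz property is known only on $H\X$, which $v$ may leave. The detectability assumptions of \cite{nj22} will not be needed.

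\section{Existing Proof Techniques} \label{sec_existing}

All the arguments below, including ours, differentiate $\|e\|_P^2$. They differ in how they handle the cross term $2e^\T PNG\tilde f$.

\subsection{Successive estimates}

In \cite[Theorem~1]{nj22}, the cross term is bounded in turn by its absolute value, the Cauchy--Schwarz inequality, Young's inequality, and \eqref{eq:lip}. The ARI then makes the derivative negative, and Lyapunov's stability theorem finishes the proof.

The weighted case relies on \cite[Lemma~2]{nj22}, which expands a square involving $V^{\pm1/2}$ to bound expressions $2\xi^\T\Gamma^\T\tilde f$. To apply it with $\xi=De$, one must write $G^\T N^\T Pe=\Gamma De$. In general, this requires a matrix $\Gamma$ depending on $e$ and a separate treatment of $De=0$. Among the sequels, \cite[Section~4]{nj23} refers back to the original proof, and \cite{npj} sketches a robust version.

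\subsection{Block matrix inequalities}

The method of incremental quadratic constraints \cite{acikmese} covers many more nonlinearities. It evaluates a block matrix inequality at $(e,\tilde f)$ and yields exponential convergence; see \cite[Lemmas~6 and~7]{corless}. To use it here, one first converts \eqref{eq:ari} to block form by the Schur complement lemma. That lemma is itself a completion of a square, and completing the square directly makes the conversion unnecessary.

\section{Proposed Proof} \label{sec_proof}

\subsection{Convergence under both Lipschitz properties}

\begin{Theorem} \label{thm:main}
Let $P>0$ and $J,L,K$ satisfy \eqref{eq:ari}, and take $\alpha>0$ small enough that $\Ric\le-2\alpha P$. If \eqref{eq:lip} holds along a solution of \eqref{eq:err} on $[t_0,t]$, then
\begin{equation} \label{eq:decay}
\|e(t)\|_P\le\exp\bigl(-\alpha(t-t_0)\bigr)\,\|e(t_0)\|_P.
\end{equation}
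In particular, if \eqref{eq:lip} holds along all solutions, then \eqref{eq:err} is globally exponentially stable, and hence asymptotically stable.
\end{Theorem}

\begin{IEEEproof}
Put $w=V^{-1}G^\T N^\T Pe$, so that $e^\T\Ric e=2e^\T PMe+\|w\|_V^2+\|De\|_W^2$. By \eqref{eq:err},
\begin{equation} \label{eq:id}
\begin{aligned}
\tfrac{d}{dt}\|e\|_P^2&=2e^\T PMe+2w^\T V\tilde f\\
&=e^\T\Ric e-\|w-\tilde f\|_V^2\\
&\qquad+\bigl(\|\tilde f\|_V^2-\|De\|_W^2\bigr).
\end{aligned}
\end{equation}
By \eqref{eq:lip}, this is at most $e^\T\Ric e\le-2\alpha\|e\|_P^2$. Thus $\exp(2\alpha t)\|e(t)\|_P^2$ is nonincreasing, which gives \eqref{eq:decay} and rules out escape in finite time.
\end{IEEEproof}

This proves Theorems~1 and~3 of \cite{nj22}. The definiteness of $W$ was not used, so $\ell=0$ is also covered.

Apart from the hypotheses, the only estimate made in \eqref{eq:id} is that a square is nonnegative. That fact is itself a special case of the theorem. To see this, take nonzero $a,b\in\R^{n_f}$ and a scalar state $x\equiv0$, with $A=K=L=0$, $C=H=P=1$, $G=a^\T$, $f(s)=sb$, $V=I$, and $W=\|b\|^2$. The ARI reads $2J>\|a\|^2+\|b\|^2$, and \eqref{eq:err} reads $\dot e=(a^\T b-J)e$. Asymptotic stability for every such $J$ is equivalent to $\|a-b\|^2\ge0$.

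\subsection{Lipschitz property on the state space only} \label{subsec_domain}

A quadratic $f$ is not globally Lipschitz, so \eqref{eq:lip} can fail when $v$ leaves $H\X$. Part (a) below covers the choice of $\ell$ made in \cite{nj22}, namely the largest norm of the Jacobian $f'$ over the state space. Part (b) uses the known device of extending $f$ by projection; see, e.g., \cite{zemouche}.

\begin{Corollary} \label{cor:domain}
Let $P>0$ and $J,L,K$ satisfy \eqref{eq:ari}, and let $\X$ be compact.

(a) Suppose that $f$ is $C^1$ and $\|f'(p)h\|_V\le\|h\|_W$ for all $p\in H\X$ and $h\in\R^k$. Then \eqref{eq:err} is locally exponentially stable.

(b) Suppose that $H\X$ is convex and $\|f(p)-f(q)\|_V\le\|p-q\|_W$ for all $p,q\in H\X$. Let $\Pi$ be the nearest-point projection onto $H\X$ in the norm $\|\cdot\|_W$. If $f(v)$ is replaced by $f(\Pi v)$ in \eqref{eq:obs}, then \eqref{eq:decay} holds for every initial error.
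\end{Corollary}

\begin{IEEEproof}
(a) Since \eqref{eq:ari} is strict, it still holds with $\kappa^2W$ in place of $W$ for some $\kappa>1$. By continuity and compactness, there is $r>0$ such that $\|f'(q)h\|_V\le\kappa\|h\|_W$ for all $h$ and all $q$ within distance $r$ of $H\X$. Choose $\rho>0$ such that $\|e\|_P\le\rho$ implies $\|De\|\le r$. For such $e$, integrating $f'$ along the segment from $v$ to $Hx$ gives \eqref{eq:lip} with $\kappa^2W$. By Theorem~\ref{thm:main}, a solution starting with $\|e\|_P<\rho$ has no first time at which $\|e\|_P=\rho$. Hence the theorem applies to it for all time.

(b) Projection onto a closed convex set is nonexpansive. So $f\circ\Pi$ satisfies the stated Lipschitz inequality on all of $\R^k$. It agrees with $f$ on $H\X$, and therefore leaves \eqref{eq:sys} unchanged on $\X$. Apply Theorem~\ref{thm:main} to $f\circ\Pi$.
\end{IEEEproof}

\subsection{Design criterion}

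We next recover the linear matrix inequalities (LMIs) of \cite[Corollaries~1.1 and~3.1]{nj22}.

\begin{Corollary}
Let $P>0$, $R=PL$, and $S=PJ$. Then \eqref{eq:ari} holds if and only if some $Q>0$ satisfies
\begin{align*}
\begin{bmatrix}
\sym(PA-RCA-SC)+Q&(P-RC)G\\
G^\T(P-RC)^\T&-V
\end{bmatrix}&<0,\\
\begin{bmatrix}
-Q&(H-KC)^\T\\
H-KC&-W^{-1}
\end{bmatrix}&\le0.
\end{align*}
\end{Corollary}

\begin{IEEEproof}
For $Z>0$, the Schur complement lemma \cite{boyd} says that a symmetric matrix $\left[\begin{smallmatrix}X&Y\\Y^\T&-Z\end{smallmatrix}\right]$ is negative (semi)definite exactly when $X+YZ^{-1}Y^\T$ is. The two LMIs therefore mean
\[
0\le Q-D^\T WD<-\Ric.
\]
This implies $\Ric<0$. Conversely, if $\Ric<0$, take $Q=D^\T WD-\Ric/2$.
\end{IEEEproof}

If only feasibility matters, the criterion can be simplified as well. The next proof uses Finsler's elimination argument \cite{boyd}. The statement is in the spirit of the equivalences between full-order and reduced-order observers in \cite{shim}.

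\begin{Proposition} \label{prop:gains}
For fixed $A,G,H,C,V,W$, the ARI \eqref{eq:ari} has a solution $(P,J,L,K)$ with $P>0$ if and only if it has one with $P>0$, $L=0$, and $K=0$.
\end{Proposition}

\begin{IEEEproof}
Given a solution, put $P_0=N^\T PN+C^\T C$ and
\[
\Phi=\sym(P_0A)+P_0GV^{-1}G^\T P_0+H^\T WH.
\]
For $e\in\ker C$ we have $Ne=e$, so $P_0>0$. For such $e$ we also have $P_0e=N^\T Pe$, $Me=NAe$, and $De=He$. Hence $e^\T\Phi e=e^\T\Ric e<0$ on $\ker C\setminus\{0\}$.

It follows that $\Phi-2\mu C^\T C<0$ for some $\mu>0$. Otherwise there are unit vectors $e_j$ with $e_j^\T\Phi e_j\ge2j\|Ce_j\|^2$ for $j=1,2,\dots$, and a limit point $e$ satisfies $Ce=0$ and $e^\T\Phi e\ge0$, a contradiction. Finally, $\Phi-2\mu C^\T C$ is the matrix in \eqref{eq:ari} for $(P_0,\mu P_0^{-1}C^\T,0,0)$. The converse is immediate.
\end{IEEEproof}

Thus \eqref{eq:ari} is feasible for exactly the same models as the corresponding ARI for a Luenberger-like observer, provided the latter uses the same $G,H,V,W$. This qualifies the comparison of architectures in \cite{nj22}. It says nothing about the size of the gains or about sensitivity to noise.

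\section{Illustrative Example} \label{sec_example}

Consider the susceptible--infected model $\dot x=x-x^2$, $y=x$, on $\X=[0,1]$. Here $A=C=H=1$, $G=-1$, and $f(s)=s^2$, and we take $V=1$ and $W=\ell^2=4$. The choice
\[
P=10,\quad J=12,\quad L=0,\quad K=-4
\]
gives $M=-11$, $D=5$, and $\Ric=-220+100+100=-20$. So \eqref{eq:ari} holds, and we may take $\alpha=1$.

Along the trajectory $x\equiv1$ we have $v=1-5e$ and
\[
\dot e=-21e+25e^2.
\]
Small errors decay, as Corollary~\ref{cor:domain}(a) predicts. For $\hat x(0)=0$, however, $e(0)=1$ and $v(0)=-4$. Then \eqref{eq:lip} fails, since $|\tilde f|=15>10=\ell|De|$. As $\dot e\ge4e^2$ for $e\ge1$, the error escapes in finite time.

Hence the global conclusion of Theorem~\ref{thm:main} is false if \eqref{eq:lip} is replaced by the Lipschitz property on $H\X$ alone, even for initial estimates in $\X$. If $v$ is clipped to $[0,1]$, Corollary~\ref{cor:domain}(b) gives $|e(t)|\le\exp(-t)|e(0)|$ for every initial estimate.

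\section{Conclusion} \label{sec_conclusion}

Under the Lipschitz bound \eqref{eq:lip} and the ARI \eqref{eq:ari}, both convergence theorems of Niazi and Johansson follow from the single classical identity \eqref{eq:id}, with an exponential rate. Given the ARI, a Jacobian bound on a compact state space suffices for local convergence, and a projection restores global convergence when $H\X$ is also convex. The gains $K$ and $L$ do not affect the solvability of the ARI. How much they help when the gains are constrained, or the data are noisy, is not addressed here.

\end{document}
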